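\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,fullpage}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\hat}{\widehat}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\{0,1\}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\val}{\operatorname{val}}

\title{Proximity-based exact algorithms for random interdiction problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider bilevel programs in which the leader interdicts some of $n$ items and the follower packs a subset of the rest, each under a fixed number of knapsack constraints.
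The problem is $\Sigma_2^p$-hard even with one constraint per player.
We show that if the item data are random, it can be solved exactly in polynomial time with high probability.
The algorithm uses no oracle and never returns a wrong answer, and the budgets may be chosen after the data are seen.
The main tool is a proximity bound that holds for all decisions of the leader at once, and deteriorates only as the decision becomes worse for the leader.
The bound also shows that the common heuristic of relaxing the follower's integrality loses only $O(\log^2 n/n)$.
We extend these results to a leader who has a random objective of their own, instead of the opposite of the follower's.
In that case the heuristic loses $O(\log n)$, and for slightly perturbed budgets an optimal solution can be found in time $n^{O(\log n)}$.
\end{abstract}

\section{Introduction}
A bilevel program describes two players who move in turn.
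The \emph{leader} commits to a decision, and the \emph{follower} then solves an optimization problem that depends on it.
With integer variables at both levels, the problem is $\Sigma_2^p$-hard \citep{Jeroslow1985}.
This is already true of \emph{knapsack interdiction}, where the leader spends a budget on removing items and the follower packs a knapsack from what remains \citep{DeNegre2011,Caprara2014}.
Unless the polynomial hierarchy collapses, even polynomially many calls to an integer programming solver do not suffice for this problem.

Computational experience looks very different.
Randomly generated instances with hundreds of items are solved to optimality within a minute \citep{DellaCroce2020}.
Good decisions are also obtained by pretending that the follower's variables are continuous \citep{Caprara2016,Fischetti2018}.
\citet{SV2024} call this heuristic the \emph{Relaxed Foresight Algorithm}.
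They explain its success through \emph{proximity}, the distance between the follower's integer and continuous optima, and derive additive approximation guarantees for algorithms with an $NP$ oracle.
In their experiments on random instances with a quadratic follower, the heuristic does far better than these guarantees.
For interdiction problems, their worst-case bounds exceed the whole range of the objective.
This leaves two questions.
How good is the heuristic on a typical instance?
Is proximity on such an instance strong enough to solve the bilevel program exactly?

For single-level problems the answers are classical.
A random packing program with a fixed number of constraints has integrality gap $O(\log^2 n/n)$, and enumeration within this gap takes polynomial time \citep{Lueker1982,GM1984,DF1989}.
These results do not apply to a follower.
The follower's instance is one of exponentially many, and it is selected by an opponent who has seen the data and who gains from a large gap.
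Moreover, the small gap is due to $O(\log n)$ marginal items, while the leader can afford to remove $\Omega(n)$ items.

Our contributions are as follows.
First, we prove a proximity bound that holds simultaneously for every decision of the leader (Theorem~\ref{thm:prox}).
If a decision is $\Delta$ worse than optimal in the continuous bilevel program, then the follower's integrality gap is $O\big((\log^2 n+\Delta\log n)/n\big)$.
Thus the leader can destroy proximity, but doing so costs more than it gains.

Next, we treat the case where the leader minimizes the follower's profit.
We show that the Relaxed Foresight Algorithm loses only $O(\log^2 n/n)$, where the profit of a single item is of order one (Theorem~\ref{thm:apx}).
For the value of the relaxation, this order is best possible (Proposition~\ref{prop:tight}).
Our main result is an exact algorithm that needs no oracle and runs in polynomial time with high probability (Theorem~\ref{thm:main}).
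To our knowledge, no such algorithm was known even with one constraint per player.

Finally, we give the leader an objective of their own, a case that the guarantees of \citet{SV2024} for linear followers exclude.
Here the heuristic loses $O(\log n)$ (Theorem~\ref{thm:gen}), and the problem can be solved exactly in quasi-polynomial time (Theorem~\ref{thm:quasi}).
Both results hold for the optimistic and for the pessimistic version.

\section{Literature Review}
We discuss three lines of work: exact algorithms for interdiction, approximation algorithms, and the probabilistic analysis of single-level integer programs.

\citet{Caprara2014} show that knapsack interdiction is $\Sigma_2^p$-complete and strongly $NP$-hard.
\citet{SC2026} give a recent account of the worst-case complexity of bilevel integer programs.
Exact algorithms for knapsack interdiction are due to \citet{DeNegre2011}, \citet{Caprara2016}, \citet{DellaCroce2020} and \citet{WF2023}, among others.
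The evidence for their speed on random instances is experimental.
\citet{Fischetti2018} develop heuristics for generalized interdiction, in which the two objectives are unrelated.

Turning to approximation, \citet{Caprara2014} give a polynomial-time approximation scheme for one constraint per player.
\citet{CWZ2022} obtain the factor $m_y+\varepsilon$ when the follower has $m_y$ constraints and the numbers of constraints are fixed.
\citet{Weninger2026} gives a simple $(2+\varepsilon)$-approximation for knapsack interdiction by relaxing the follower, and \citet{CLM2018} solve the fully continuous problem in polynomial time.
The additive guarantees of \citet{SV2024} for linear followers rest on the proximity theorems of \citet{Cook1986} and \citet{EW2018}.

The probabilistic analysis of the knapsack problem goes back to \citet{Lueker1982} and \citet{GM1984}, and \citet{DF1989} extend it to a fixed number of constraints.
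We take two ideas from these papers.
One is to correct a rounded solution using items of small reduced cost, and the other is to enumerate all solutions of small total reduced cost.
\citet{DDM2021} use the latter to bound the size of branch-and-bound trees.
\citet{BDM2023} prove gap bounds with high probability for broad classes of distributions, and \citet{DMX2026} treat two-stage stochastic programs.
\citet{BV2004,BV2006} prove expected and smoothed polynomial running times, and Section~\ref{sec:quasi} adapts their rounding method.
In none of these works does an opponent modify the instance after seeing it.

\section{Problem Formulation}
There are $n$ items.
Item $i$ has a profit $p_i\in[0,1]$ and weights $b_i\in[0,1]^{m_y}$ for the follower, and weights $a_i\in[0,1]^{m_x}$ for the leader.
The matrices with columns $a_i$ and $b_i$ are $A$ and $B$.

\begin{definition}[Integer Interdiction Program]
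Given budgets $\alpha\in\R^{m_x}$ and $\beta\in\R^{m_y}$, the Integer Interdiction Program is
\begin{align}
\min_{x\in\B^n}\quad&:\quad h^\top x+d^\top y &\text{s.t.}\nonumber\\
Ax\quad&\le\quad\alpha\nonumber\\
y\quad&\in\quad\arg\max_{y\in\B^n}\left\{p^\top y\,:\,By\le\beta,\ y\le\one-x\right\}.\tag{IIP}\label{eq:IIP}
\end{align}
The follower's ties are broken in favour of the leader in the \emph{optimistic} version, and against the leader in the \emph{pessimistic} version.
In the \emph{misaligned model}, $h=0$ and $d=p$, and we write $\omega_i=(a_i,b_i)$.
In the \emph{general model}, $h_i,d_i\in[-1,1]$ are further data of item $i$, and we write $\omega_i=(a_i,b_i,h_i,d_i)$.
\end{definition}

Knapsack interdiction is the misaligned model with $m_x=m_y=1$.
In either model, let $\Omega$ be the box in which $\omega_i$ ranges, let $D\ge m_x+m_y$ be its dimension, and put $\xi_i=(p_i,\omega_i)$.
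We fix two constants $\phi\ge1$ and $\delta\in(0,1)$.

\begin{definition}[Random instance]
Draw $n$ independent points of $[0,1]\times\Omega$.
Each has a density between $1/\phi$ and $\phi$ with respect to the uniform distribution, and the densities may differ.
A \emph{random instance} consists of rational points $\xi_1,\dots,\xi_n$ of the box, each within $\ell_\infty$ distance $n^{-2}$ of the corresponding drawn point.
The rounding may be adversarial.
The instance is \emph{truncated} if every coordinate is simply rounded down to a multiple of $2^{-n}$.
\end{definition}

This includes independent uniform data.
It also includes an arbitrary instance perturbed by Gaussian noise of constant variance, conditioned to stay in the box.

\begin{definition}[Admissible budgets]
The budgets are \emph{admissible} if all their entries lie in $[\delta n,n]$, and $\alpha_j\le(A\one)_j-\delta n$ for at least one $j$.
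\end{definition}

The last condition says that the leader cannot remove nearly everything.
Throughout, $m_x$, $m_y$, $\phi$ and $\delta$ are fixed, all implicit constants depend only on them, and $n$ is sufficiently large.
Running times are stated up to a factor polynomial in the encoding length.

Let $X=\{x\in\B^n:Ax\le\alpha\}$ and $\hat X=\{x\in[0,1]^n:Ax\le\alpha\}$.
For $x\in X$, let $F(x)$ be the follower's optimal profit and $f(x)$ the leader's resulting objective value.
Let $x^\star$ minimize $f$ over $X$, and put $f^\star=f(x^\star)$.

\begin{definition}[Follower relaxed version, \citealp{SV2024}]
Let $\hat F(x)$ and $\hat f(x)$ be the corresponding values when the follower may choose $y\in[0,1]^n$.
The \emph{follower relaxed version} (FRV) is the problem $\hat f^\star=\min_{x\in X}\hat f(x)$.
The Relaxed Foresight Algorithm plays an optimal solution $x^\dagger$ of the FRV and obtains $f^\dagger=f(x^\dagger)$.
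\end{definition}

We also relax both players.
A \emph{continuous pair} $(x,\hat y)$ consists of $x\in\hat X$ and an optimal continuous response $\hat y$ to $x$.
Item $i$ is \emph{fractional} in the pair if $x_i$ or $\hat y_i$ is not an integer.
Let $f^\circ$ be the least value of $h^\top x+d^\top\hat y$ over continuous pairs, and define
\[
\Delta(x)\;=\;\hat f(x)-f^\circ\;\ge\;0\qquad\text{for }x\in X.
\]

We recall what linear programming duality says about the follower.
For $u\in\R^{m_y}_{\ge0}$, put
\[
r_i(u)=p_i-b_i^\top u,\qquad
\Phi(x,u)=\beta^\top u+\sum_i(1-x_i)\,r_i(u)^+,\qquad
y^u_i(x)=(1-x_i)\,\one[r_i(u)>0].
\]
For every $y$ that is feasible for the relaxed follower,
\begin{equation}\label{eq:loss}
\Phi(x,u)-p^\top y\;=\;u^\top(\beta-By)+\sum_i|r_i(u)|\,|y_i-y^u_i(x)|.
\end{equation}
We call this quantity the \emph{loss} of $y$, and the last sum its \emph{penalty}.
Both terms on the right are nonnegative.
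We have $\hat F(x)=\min_{u\ge0}\Phi(x,u)$, and we call a minimizer a \emph{multiplier} for $x$.
For a multiplier, the optimal continuous responses are exactly the feasible $y$ of loss zero.
A multiplier satisfies $\beta^\top u\le n$, so $\norm{u}_1\le1/\delta$ under admissible budgets.

The value $f^\circ$ is easy to compute.
Every $x$ has a multiplier among the $O(n^{m_y})$ vertices of the arrangement of the hyperplanes $r_i(u)=0$ and $u_j=0$.
For a fixed $u$, loss zero confines each $(x_i,y_i)$ to a face of the triangle $\{x_i,y_i\ge0,\ x_i+y_i\le1\}$, and turns some of the $m_x+m_y$ budget constraints into equations.
A vertex of the resulting polytope has at most $m_x+m_y$ fractional items.
Hence $f^\circ$ is attained by a pair $(x^\circ,y^\circ)$ with at most $D$ fractional items, and this pair can be found in polynomial time.

The following example shows how the leader can create a large integrality gap.

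\begin{example}\label{ex:gap}
Let $m_y=1$, and let $x\in X$ have a multiplier $u>0$.
Suppose that the continuous response takes exactly half of an item $j$, and that $x$ interdicts every other item with $|r_i(u)|<t$.
By \eqref{eq:loss}, every binary response then loses at least $\min\{t,p_j/2\}$.
In a random instance, only about $nt$ items have $|r_i(u)|<t$.
So a small constant fraction of the items is enough to produce a gap of constant size.
\end{example}

\section{Proximity for a random follower}
In this section, we first isolate two properties that random instances have with high probability.
We then derive the proximity bound from them by a deterministic argument.

\subsection{Regular instances}
Let $C_1,C_2\ge1$ and $c_0>0$ be constants, to be chosen in Proposition~\ref{prop:reg}.
Let $L$ be an integer with $\ln n\le L\le c_0n$.
The main case is $L=\lceil\ln n\rceil$.
Put
\[
C_0=3C_1,\qquad
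\gamma=\frac{\delta}{4C_0},\qquad
\eta=\left\lceil\frac{192\,m_y}{\delta^2\gamma}\right\rceil^{-1},\qquad
\sigma=\frac{C_2L}{n}.
\]
A \emph{cell} is a closed axis-parallel cube of side $\eta$ that lies in $\Omega$ and has its vertices in $\eta\Z^D$.
For $w\in\R^D$, let $\chi_i(w)=-1$ if $p_i>w^\top\omega_i$, and $\chi_i(w)=+1$ otherwise.
If $w$ is a vector of prices, this sign records whether item $i$ can be dropped from the greedy solution or added to it.

\begin{definition}[Regular instance]
An instance is \emph{$L$-regular} if it satisfies the following two conditions.
\begin{itemize}
\item[(R1)] For every $\theta\in n^{-1}\Z^{D+1}$ with $\norm{\theta}_\infty=1$ and every integer $j$, at most $C_1L$ items have $\theta^\top\xi_i\in[jL/n,(j+1)L/n]$.
\item[(R2)] Let $w\in n^{-1}\Z^D$ with $\norm{w}_\infty\le1/\delta$, let $\Gamma$ be a cell, and let $j\ge1$ be an integer such that $(j+1)\sigma\le w^\top\omega\le1-(j+1)\sigma$ for all $\omega\in\Gamma$.
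Define the \emph{layer}
\[
\Lambda(w,\Gamma,j)=\left\{i\,:\,\omega_i\in\Gamma,\ j\sigma<|p_i-w^\top\omega_i|\le(j+1)\sigma\right\}.
\]
Then for every set $E$ of at most $L$ items and every $\tau\in n^{-1}\Z^D$ with $\norm{\tau}_\infty\le D+1$, some $S\subseteq\Lambda(w,\Gamma,j)\setminus E$ satisfies $\norm{\sum_{i\in S}\chi_i(w)\omega_i-\tau}_\infty\le1/n$.
\end{itemize}
\end{definition}

Regularity does not involve the budgets.
Condition (R1) extends to all directions.
Indeed, rounding a vector $\theta$ with $\norm{\theta}_\infty=1$ to the grid changes each $\theta^\top\xi_i$ by at most $(D+1)/n\le L/(2n)$.
Hence
\begin{equation}\label{eq:slab}
\left|\{i:|\theta^\top\xi_i-z|\le t\}\right|\;\le\;C_0(nt+L)
\qquad\text{whenever }\norm{\theta}_\infty\ge1,\ z\in\R,\ t\ge0.
\end{equation}
In particular, (R1) implies that every layer has $O(L)$ items.
So $L$-regularity can be tested by exhaustive search in time $e^{O(L)}$.

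\begin{proposition}\label{prop:reg}
The constants $C_1$, $C_2$ and $c_0\le\gamma/2$ can be chosen so that, for every integer $L\in[\ln n,c_0n]$, a random instance is $L$-regular with probability at least $1-e^{-L}$.
\end{proposition}

Before proving the proposition, we state a lemma on random subset sums.
The one-dimensional phenomenon, and the idea of tracking the covered volume, are due to \citet{Lueker1998}.
Multidimensional versions appear in \citet{Becchetti2022} and \citet{BDM2023}.
We include a short proof of the form we need.

\begin{lemma}\label{lem:subset}
There is $c=c(D)>0$ such that the following holds for all large $M$.
If $Z_1,\dots,Z_M$ are independent and uniform on $[-1,1]^D$, then with probability at least $1-e^{-cM}$, every point of $[-cM,cM]^D$ is within $\ell_\infty$ distance $e^{-cM}$ of a subset sum of the $Z_i$.
\end{lemma}

\begin{proof}
Put $T=\lfloor M/(30\cdot4^D)\rfloor$ and $\varepsilon=\exp(-T/(D2^{D+4}))$.
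There are three stages, each of which fails with probability $e^{-\Omega(T)}$.

\emph{Covering a quarter of a cube.}
Let $S_0=[-\varepsilon,\varepsilon]^D$ and $S_t=S_{t-1}\cup(S_{t-1}+Z_t)$.
Call a set \emph{dense} if it meets some axis-parallel unit cube in volume at least $1/4$.
If $S=S_{t-1}$ is not dense, then
\[
\mathbb{E}\vol(S\cap(S+Z_t))=\int_S\Pr(z-Z_t\in S)\,dz\le\tfrac14\vol(S),
\]
so $\vol(S_t)\ge\frac32\vol(S_{t-1})$ with conditional probability at least $1/2$.
Call step $t$ successful if $S_{t-1}$ is dense or this growth occurs.
Except with probability $e^{-T/8}$, at least $T/4$ of the first $T$ steps are successful.
If $S_T$ were then not dense, we would have $(2\varepsilon)^D(3/2)^{T/4}\le\vol(S_T)\le(2T+2)^D$, which is false for large $T$.
So there is a unit cube $K$ with $\vol(S_T\cap K)\ge1/4$.
Its centre $z_0$ satisfies $\norm{z_0}_\infty\le2T$.

\emph{Covering the cube.}
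For a fixed $z\in K$ and each $t\in(T,2T]$, we have $z-Z_t\in S_T$ with probability at least $2^{-D-2}$.
All $T$ attempts fail with probability at most $\exp(-T/2^{D+2})$.
Take a union bound over an $\varepsilon$-net of $K$ with at most $2^D\exp(T/2^{D+4})$ points.
Every point of $K$ is then within $2\varepsilon$ of a subset sum of $Z_1,\dots,Z_{2T}$.

\emph{Moving the target into the cube.}
Split $[-1,1]^D$ into $4^D$ cubes of side $1/2$.
Each contains at least $15T$ of the remaining vectors in expectation, and at least $6T$ of them by the Chernoff bound.
Given $\tau\in[-T,T]^D$, start with the residual $e=\tau-z_0$.
While $\norm{e}_\infty>1/2$, project $e$ onto $[-1,1]^D$ and subtract from $e$ an unused vector of the small cube that contains the projection.
Afterwards each $|e_j|$ is at most $\max\{|e_j|-1/2,\,1/2\}$ in terms of its old value.
So after at most $6T$ steps, $\tau$ minus the chosen vectors lies in $K$.
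\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reg}]
For (R1), fix $\theta$ and $j$.
An item can be counted only if, before rounding, $\theta^\top\xi_i$ lies in a fixed interval of length $2L/n$.
This has probability at most $2\phi L/n$.
For an integer $C_1$, the count therefore exceeds $C_1L$ with probability at most $(2e\phi/C_1)^{C_1L}$.
There are at most $n^{D+3}\le e^{(D+3)L}$ relevant pairs $(\theta,j)$.
So (R1) fails with probability at most $e^{-L}/2$ when $C_1$ is large.
This fixes $\gamma$ and $\eta$.

For (R2), fix $(w,\Gamma,j)$ and put $M=C_3L$, for an integer $C_3\ge2$ chosen below.
We work with the points before rounding.
Let $\Gamma'$ be the cube of side $\eta/2$ concentric with $\Gamma$.
Call item $i$ \emph{upper} if $\omega_i\in\Gamma'$ and $p_i-w^\top\omega_i\in[(j+\frac13)\sigma,(j+\frac23)\sigma]$.
Call it \emph{lower} if the same holds for $w^\top\omega_i-p_i$.
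After rounding, upper and lower items belong to the layer, with signs $-1$ and $+1$ respectively.

By the hypothesis on $j$, the required values of $p_i$ lie in $[0,1]$ for every $\omega_i\in\Gamma'$.
So an item is of each of the two types with probability at least $\sigma(\eta/2)^D/(12\phi)$.
Given $C_3$, choose $C_2$ so that the expected number of items of each type is at least $2M$.
Except with probability $2e^{-M/4}$, there are at least $M$ of each type.

Condition on which items are upper and which are lower.
The items remain independent, and the vector $\omega_i$ of each such item has density at least $\phi^{-2}$ with respect to the uniform distribution on $\Gamma'$.
Pair the first $M$ lower items with the first $M$ upper items, and form the $M$ differences $\omega_{\mathrm{lower}}-\omega_{\mathrm{upper}}$.
By convolution, the law of each difference is a mixture that gives weight $\phi^{-4}2^{-D}$ to the uniform distribution on $[-\eta/4,\eta/4]^D$.

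Now discard a fixed set of $L$ pairs.
Except with probability $e^{-\Omega(M)}$, there are $\Omega(M)$ remaining differences that come from the uniform component.
Apply Lemma~\ref{lem:subset} to these, scaled by $\eta/4$.
If $C_3$ is large, then except with probability $e^{-\Omega(M)}$ their subset sums come within $1/(2n)$ of every point of $[-D-1,D+1]^D$.
Rounding changes such a sum by at most $2M/n^2$, which is at most $1/(2n)$ if $c_0\le1/(4C_3)$.

A set $E$ of at most $L$ items meets at most $L$ pairs.
There are $\binom{M}{L}\le(eC_3)^L$ ways to discard $L$ pairs, and $e^{O(L)}$ triples $(w,\Gamma,j)$.
Hence (R2) fails with probability at most $\exp\big(O(L)+L\ln C_3-\Omega(C_3L)\big)$, where the implicit constants do not depend on $C_3$.
For large $C_3$ this is at most $e^{-L}/2$.
\end{proof}

\subsection{The proximity bound}
We can now state the bound on which all our algorithms rest.
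It applies to both models and to both tie-breaking rules.

\begin{theorem}[Proximity for every decision of the leader]\label{thm:prox}
Consider an $L$-regular instance with admissible budgets.
For every $x\in X$, every optimal integer response $y$ and every optimal continuous response $\hat y$,
\[
\hat F(x)-F(x)=O\!\left(\frac{L\,(L+\Delta(x))}{n}\right)
\qquad\text{and}\qquad
\norm{y-\hat y}_1=O\!\left(L+\sqrt{L\,\Delta(x)}\right).
\]
\end{theorem}

The proof uses four lemmata, in which we assume regularity and admissibility.
The first is the standard count of solutions with small reduced cost \citep{DF1989,DDM2021}.
For a vector $s$ indexed by a set $J$ of items, and $z\in[0,1]^J$, put
\[
P_s(z)=\sum_{i\in J}|s_i|\,\big|z_i-\one[s_i>0]\big|=\sum_{i\in J}(s_i^+-s_iz_i).
\]
When $x$ is binary, the penalty in \eqref{eq:loss} is $P_{r(u)}(y)$, taken over the items that are not interdicted.

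\begin{lemma}\label{lem:count}
Suppose that $|\{i:|s_i|\le t\}|=O(nt+L)$ for all $t\ge0$, as holds for $s=r(u)$ by \eqref{eq:slab}. Let $g>0$.
\begin{itemize}
\item[(i)] Every $z\in[0,1]^J$ with $P_s(z)\le g$ is within $\ell_1$ distance $O(\sqrt{ng}+L)$ of the vector $\one[s>0]$.
\item[(ii)] The binary $z$ with $P_s(z)\le g$ can be listed in time $e^{O(\sqrt{ng}+L)}$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), the coordinates with $|s_i|\le t$ contribute $O(nt+L)$ to the distance, and the others at most $g/t$.
Take $t=\sqrt{g/n}$.
For (ii) and any $\lambda>0$, the number of such $z$ is at most
\[
e^{\lambda g}\prod_i\left(1+e^{-\lambda|s_i|}\right)
\le\exp\left(\lambda g+\int_0^\infty\lambda e^{-\lambda t}\,|\{i:|s_i|\le t\}|\,dt\right)
=e^{\lambda g+O(n/\lambda+L)}.
\]
Take $\lambda=\sqrt{n/g}$.
Every partial assignment can be completed at no further penalty, so depth-first search lists the solutions with polynomial delay.
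\end{proof}

The second lemma says that forbidding $N$ items raises the reduced profits needed for a correction by only $O(N/n)$.

\begin{lemma}\label{lem:correct}
Let $w\in\R^D$ with $\norm{w}_\infty\le1/\delta$, let $\Gamma$ be a cell, let $E$ be any set of items, and put $\rho=(|E|/L+3)\sigma$.
Suppose that $\rho\le w^\top\omega\le1/2$ on $\Gamma$.
Then there is a set $\Lambda$ of $O(L)$ items, disjoint from $E$, such that
\begin{itemize}
\item[(i)] $\omega_i\in\Gamma$ and $0<|p_i-w^\top\omega_i|\le\rho$ for all $i\in\Lambda$;
\item[(ii)] every $\tau\in\R^D$ with $\norm{\tau}_\infty\le D+1$ is within $\ell_\infty$ distance $2/n$ of $\sum_{i\in S}\chi_i(w)\omega_i$ for some $S\subseteq\Lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
Round $w$ towards zero to $w'\in n^{-1}\Z^D$.
This changes $w^\top\omega$ by at most $D/n<\sigma$.
For $j=1,\dots,\lfloor|E|/L\rfloor+1$ we have $(j+2)\sigma\le\rho\le1/2$, so $(w',\Gamma,j)$ satisfies the hypothesis of (R2).
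These layers are disjoint, so one of them contains at most $L$ items of $E$.
Let $\Lambda$ be that layer with $E$ removed.
Its items satisfy $\sigma<|p_i-w'^\top\omega_i|\le\rho-\sigma$.
This gives (i), and also $\chi_i(w)=\chi_i(w')$.
Now (ii) follows from (R2) after rounding $\tau$ to the grid.
\end{proof}

The third lemma is where the leader's interests enter.
It shows that the removals in Example~\ref{ex:gap} have a price.

\begin{lemma}\label{lem:price}
Let $(x,\hat y)$ be a continuous pair with objective value $f^\circ+\Delta$, and let $u$ be a multiplier for $x$.
\begin{itemize}
\item[(i)] The set $H=\{i:r_i(u)>\gamma\}$ satisfies $\sum_{i\in H}(1-x_i)\ge\delta n/2$.
\item[(ii)] There is a cell $\Gamma$, on which every coordinate of $b$ lies in $[\eta,\delta/8]$, such that
\[
E=\left\{i\,:\,x_i=1,\ \omega_i\in\Gamma,\ |r_i(u)|\le\gamma/4\right\}
\]
has $O(\Delta)$ elements.
\end{itemize}
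\end{lemma}

\begin{proof}
Write $r_i=r_i(u)$.
We first show that $\sum_{i:r_i\ge0}(1-x_i)\ge\delta n$.
If $u=0$, then all $r_i\ge0$, and the sum is at least $(A(\one-x))_j\ge\delta n$ for the index $j$ given by admissibility.
If some $u_j>0$, then $(B\hat y)_j=\beta_j\ge\delta n$, while $\hat y\le\one-x$ and $\hat y_i=0$ whenever $r_i<0$.
By \eqref{eq:slab} and $L\le\gamma n/2$, at most $\delta n/2$ items have $|r_i|\le\gamma$.
This proves (i).

For (ii), the leader releases the items of $E$ and spends the freed budget on $H$.
Let $N=|E|$, and note that $E\cap H=\emptyset$.

\paragraph{The misaligned model.}
Take $\Gamma=[1-\eta,1]^{m_x}\times[\eta,2\eta]^{m_y}$.
By (i), there is a vector $\lambda$ supported on $H$ with $0\le\lambda\le\one-x$ and $\norm{\lambda}_1=\delta N/2$.
Put $x'=x-\delta\one_E+\lambda$.
Every coordinate of $a_i$ is at least $1/2$ for $i\in E$, so $x'\in\hat X$.
Therefore
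\[
f^\circ\le\hat F(x')\le\Phi(x',u)\le\Phi(x,u)+\delta N\frac{\gamma}{4}-\frac{\delta N}{2}\gamma=f^\circ+\Delta-\frac{\delta\gamma}{4}N.
\]

\paragraph{The general model.}
Here we must control the follower's response and not only its profit, so we make an exchange that leaves $B\hat y$ unchanged.
Consider the centrally symmetric convex set
\[
\mathcal Z=\left\{\frac1n\sum_{l\in H}\lambda_lb_l\,:\,0\le\lambda_l\le1-x_l\right\}\subseteq[0,1]^{m_y}.
\]
Let $\theta\in\R^{m_y}$ with $\norm{\theta}_\infty=1$.
By \eqref{eq:slab}, at most $\delta n/4$ items have $|\theta^\top b_l|\le\gamma/2$.
So by (i), the range of $\theta^\top z$ over $z\in\mathcal Z$ has length
\[
\frac1n\sum_{l\in H}(1-x_l)\,|\theta^\top b_l|\;\ge\;\frac{\delta\gamma}{8}\;\ge\;\frac{\delta\gamma}{8m_y}\norm{\theta}_1.
\]
Comparing support functions, $\mathcal Z$ contains an axis-parallel cube of side $\delta\gamma/(8m_y)$.
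Hence $\frac\delta8\mathcal Z$ contains one of side $3\eta$, and so it contains a cube $\Gamma_b$ of the grid $\eta\Z^{m_y}$ whose coordinates all lie in $[\eta,\delta/8]$.
Let $\Gamma$ be the cell given by $a\in[1-\eta,1]^{m_x}$, $b\in\Gamma_b$, $h\in[1-\eta,1]$ and $d\in[-1,-1+\eta]$.

Let $E^+=\{i\in E:r_i>0\}$.
Each $b_i$ with $i\in E^+$ lies in $\frac\delta8\mathcal Z$.
Adding their representations gives a vector $\lambda$ supported on $H$ with
\[
B\lambda=B\one_{E^+},\qquad0\le\lambda\le\one-x,\qquad\norm{\lambda}_1\le N/8.
\]
Put $x'=x-\one_E+\lambda$ and $y'=\hat y+\one_{E^+}-\lambda$.
As before, $x'\in\hat X$.
The vector $y'$ is feasible for $x'$, has penalty zero, and satisfies $By'=B\hat y$.
So it has loss zero, and $(x',y')$ is a continuous pair.
On $E$ we have $h_i\ge1/2$ and $d_i\le0$.
Hence
\[
f^\circ\le h^\top x'+d^\top y'\le f^\circ+\Delta-\frac N2+2\norm{\lambda}_1\le f^\circ+\Delta-\frac N4.\qedhere
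\]
\end{proof}

The last lemma combines the previous two.

\begin{lemma}\label{lem:round}
Let $(x,\hat y)$ be a continuous pair with objective value $f^\circ+\Delta$ and at most $D$ fractional items.
Let $u$ be a multiplier for $x$, and put $\bar x=\lfloor x\rfloor$.
Then some binary $y$ is feasible for the follower at $\bar x$ and satisfies $\Phi(\bar x,u)-p^\top y=O(L(L+\Delta)/n)$.
\end{lemma}

\begin{proof}
Take $\Gamma$ and $E$ from Lemma~\ref{lem:price}, and put $\rho=(|E|/L+3)\sigma=O((L+\Delta)/n)$.
It suffices to find $y$ with loss $O(L\rho)$.
If $\rho>\eta\gamma/16$, take $y=\lfloor\hat y\rfloor$, whose loss is at most $2D$.
So assume that $\rho\le\eta\gamma/16$.

Put $y^0_i=1-\bar x_i$ if $r_i(u)>0$, and $y^0_i=\lfloor\hat y_i\rfloor$ otherwise.
Then $y^0\le\one-\bar x$, and $y^0$ has penalty zero at $\bar x$.
It differs from $\hat y$ only on fractional items, so $\norm{B(\hat y-y^0)}_\infty\le D$.
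Since $u^\top(\beta-B\hat y)=0$, the first term on the right of \eqref{eq:loss} equals $u^\top B(\hat y-y)$.
Below, we regard a vector of $\R^{m_y}$ as a vector of $\R^D$ that vanishes outside the coordinates of $b$.

\emph{Case 1: $\eta\norm{u}_1\ge\rho$.}
On $\Gamma$ we have $\rho\le u^\top b\le1/8$, so Lemma~\ref{lem:correct} applies with $w=u$.
An item $i\in\Lambda$ has $\omega_i\in\Gamma$ and $0<|r_i(u)|\le\rho\le\gamma/4$, and is not in $E$.
Hence $\bar x_i=0$, and flipping $y^0_i$ changes $By^0$ by $\chi_i(u)b_i$.
Let $y$ be obtained from $y^0$ by flipping the set $S$ given for the target $B(\hat y-y^0)-\frac2n\one$.
Then $B\hat y-\frac4n\one\le By\le B\hat y$.
So $y$ is feasible, and its loss is at most $4/(\delta n)+|\Lambda|\rho=O(L\rho)$.

\emph{Case 2: $\eta\norm{u}_1<\rho$.}
Let $w=u+(3\rho/\eta)e_1$.
Then $\norm{w}_1\le4\rho/\eta\le\gamma/4$ and $w^\top b\ge3\rho$ on $\Gamma$, so Lemma~\ref{lem:correct} applies.
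An item $i\in\Lambda$ has $2\rho\le r_i(u)\le4\rho/\eta\le\gamma/4$, so $\bar x_i=0$ and $y^0_i=1$.
Applying part (ii) of that lemma to $\tau=(D+1)\one$ shows that $B\one_\Lambda\ge D\one$.
Hence $y=y^0-\one_\Lambda$ satisfies $By\le B\hat y$.
Its loss is at most $\norm{u}_1(D+|\Lambda|)+4|\Lambda|\rho/\eta=O(L\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prox}]
Under either tie-breaking rule, $\hat f(x)$ is attained at a vertex of the follower's polytope.
Such a vertex has at most $m_y$ fractional coordinates.
Apply Lemma~\ref{lem:round} to this pair, with a multiplier $u$.
Here $\bar x=x$ and $\Phi(x,u)=\hat F(x)$, which gives the first bound.
By \eqref{eq:loss}, the penalty of $y$ is at most $\hat F(x)-F(x)$, and that of $\hat y$ is zero.
By Lemma~\ref{lem:count}(i), both vectors are within $O(L+\sqrt{L\Delta(x)})$ of $y^u(x)$.
\end{proof}

\section{Follower with a misaligned objective}
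In this section $h=0$ and $d=p$.
Thus $f=F$ and $\hat f=\hat F$, and the optimistic and pessimistic versions coincide.

\subsection{Approximation guarantee}

\begin{theorem}\label{thm:apx}
For an $L$-regular instance of the misaligned model with admissible budgets, the four values $f^\star$, $f^\dagger$, $\hat f^\star$ and $f^\circ$ are within $O(L^2/n)$ of each other.
In particular, with probability at least $1-1/n$, a random instance satisfies
\[
f^\dagger\;\le\;f^\star+O\!\left(\frac{\log^2n}{n}\right)
\]
for all admissible budgets.
\end{theorem}

The proof uses duality for the leader as well.
For $u\ge0$, put $G(u)=\min_{x\in\hat X}\Phi(x,u)$.
Then $G(u)\ge f^\circ$, with equality when $u$ is a multiplier for $x^\circ$.
Computing $G(u)$ amounts to maximizing $\sum_ir_i(u)^+x_i$ over $\hat X$.
Let $v\ge0$ be an optimal dual vector for the constraints $Ax\le\alpha$ of this linear program.
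As for the follower, $\norm{v}_1\le1/\delta$, and for all $x\in\hat X$,
\begin{equation}\label{eq:leader}
\Phi(x,u)-G(u)=v^\top(\alpha-Ax)+P_{s(u,v)}(x),
\qquad\text{where }s_i(u,v)=r_i(u)^+-a_i^\top v.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:apx}]
We first compare $\hat f^\star$ with $f^\circ$.
Choose $u$ to be a multiplier for $x^\circ$.
Let $\hat x$ be a vertex of $\hat X$ that attains $G(u)=f^\circ$, and put $x^0=\lfloor\hat x\rfloor\in X$.
At most $m_x$ coordinates of $\hat x$ are fractional, so
\begin{equation}\label{eq:crude}
f^\circ\le\hat f^\star\le\Phi(x^0,u)\le f^\circ+m_x.
\end{equation}
The fractional coordinates have $s_i=0$, so $P_s(x^0)=0$.
Also, the first term on the right of \eqref{eq:leader} equals $v^\top A(\hat x-x)$.

If $\eta\norm{v}_1<3\sigma$, then \eqref{eq:leader} gives $\Phi(x^0,u)-f^\circ\le m_x\norm{v}_1=O(L/n)$.
Otherwise, apply Lemma~\ref{lem:correct} with $w=(v,u)$, $\Gamma=[\eta,2\eta]^D$, $E=\emptyset$ and $\rho=3\sigma$.
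Its hypothesis holds because $\rho\le\eta\norm{v}_1\le w^\top\omega\le4\eta/\delta\le1/2$ on $\Gamma$.
For $i\in\Lambda$ we have $|r_i(u)-a_i^\top v|\le\rho\le a_i^\top v$.
Hence $r_i(u)\ge0$ and $s_i=p_i-w^\top\omega_i\ne0$, so flipping $x^0_i$ changes $Ax^0$ by $\chi_i(w)a_i$.
Use the target $A(\hat x-x^0)-\frac2n\one$ in the coordinates of $a$, and zero elsewhere.
This gives $x\in X$ with $A\hat x-\frac4n\one\le Ax\le A\hat x$ and $P_s(x)=O(L\sigma)$.
In both cases,
\begin{equation}\label{eq:leadergap}
f^\circ\le\hat f^\star\le f^\circ+O(L^2/n).
\end{equation}

Next, rounding down a vertex of the follower's polytope shows that $\hat F(x^\star)\le f^\star+m_y\le\hat f^\star+m_y$.
With \eqref{eq:crude}, this gives $\Delta(x^\star)\le D$.
Theorem~\ref{thm:prox} now yields
\begin{equation}\label{eq:chain}
f^\star\le f^\dagger\le\hat f^\star\le\hat F(x^\star)\le f^\star+O(L^2/n).
\end{equation}
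The last claim follows from Proposition~\ref{prop:reg} with $L=\lceil\ln n\rceil$.
\end{proof}

The next proposition shows that the bound on $\hat f^\star-f^\star$ has the right order.
The argument is a count in the spirit of \citet{GM1984}.

\begin{proposition}\label{prop:tight}
Consider a truncated random instance with $m_y=1$, and put $g=\ln^2n/(128\phi n)$.
With probability $1-o(1)$, the following holds for every $\alpha\ge0$.
The set of $\beta>0$ for which
\[
\hat f^\star<\min_{x\in X}p^\top(\one-x)\qquad\text{and}\qquad\hat f^\star-f^\star\le g
\]
has Lebesgue measure $O(n^{3/4}\log n)=o(n)$.
\end{proposition}

The first inequality only excludes capacities so large that they do not affect the FRV.

\begin{proof}
For each item $j$ with $p_j,b_j>0$, put $u_j=p_j/b_j$ and fix a minimizer $x^j$ of $\Phi(\cdot,u_j)$ over $X$.
This choice does not depend on $\beta$.
For $\beta$ in the set, the minimum $\hat f^\star$ of $\Phi$ is not attained at $u=0$.
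So $\hat f^\star=\Phi(x^j,u_j)$ for some $j$, and $u_j$ is a multiplier for $x^j$.
We bound the measure of the $\beta$ that belong to each $j$, using \eqref{eq:slab} with $L=\lceil\ln n\rceil$.

There are $O(n^{3/4})$ items with $p_j<n^{-1/4}$.
For such $j$, complementary slackness gives $|\beta-By^{u_j}(x^j)|\le|\{i:r_i(u_j)=0\}|=O(L)$.
These items contribute measure $O(n^{3/4}L)$.

For the other items, $u_j\ge n^{-1/4}$.
Since $F(x^j)\ge f^\star\ge\hat f^\star-g$, some binary response $y$ to $x^j$ has loss at most $g$.
So $\beta\in[By,By+gn^{1/4}]$, and the number of possible $y$ is at most $N_j=|\{S:\sum_{i\in S}|r_i(u_j)|\le g\}|$.
Given item $j$, the other items are independent and satisfy $\Pr(|r_i(u_j)|\le t)\le\phi(2t+2^{-n})$.
As in Lemma~\ref{lem:count}, $\mathbb{E}N_j=O(e^{\lambda g+2\phi n/\lambda})$, which is $O(n^{1/4})$ for $\lambda=\sqrt{2\phi n/g}$.
By Markov's inequality, $\sum_jN_jgn^{1/4}\le n^{3/4}$ with probability $1-o(1)$.
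\end{proof}

\subsection{A polynomial-time exact algorithm}
We now present the main result.

\begin{theorem}[Exact solution without an oracle]\label{thm:main}
There is a deterministic algorithm that returns an optimal solution of \eqref{eq:IIP} on every instance of the misaligned model with admissible budgets.
For every integer $L\ge\ln n$, a random instance has the following property with probability at least $1-e^{-L}$: for all admissible budgets, the algorithm runs in time $e^{O(L)}$.
\end{theorem}

Thus for every $k\ge1$, the running time is $n^{O(k)}$ with probability at least $1-n^{-k}$.
A fixed positive power of the running time therefore has polynomial expectation, which is average polynomial time in the sense of \citet{Levin1986}.

The algorithm guesses the dual vectors of both players, and then enumerates the few decisions that nearly agree with them.
Let $g=C_4L^2/n$ for a sufficiently large constant $C_4$, and put
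\[
\mathcal U=\left\{u\in n^{-2}\Z^{m_y}_{\ge0}:\norm{u}_1\le1/\delta\right\},\qquad
\mathcal V=\left\{v\in n^{-2}\Z^{m_x}_{\ge0}:\gamma/4\le\norm{v}_1\le1/\delta\right\}.
\]

\begin{algorithm}[h]
\caption{The Two-Sided Enumeration Algorithm}\label{alg:exact}
\begin{algorithmic}[1]
\Require An instance of the misaligned model with admissible budgets
\Ensure An optimal solution of \eqref{eq:IIP}
\State Testing in increasing order, find the least integer $L\in[\ln n,c_0n]$ for which the instance is $L$-regular. If there is none, or if $n$ is below a fixed constant, solve the instance by brute force and stop.
\ForAll{$(u,v)\in\mathcal U\times\mathcal V$, and all $x\in X$ with $P_{s(u,v)}(x)\le g$}
\State List the binary $y\le\one-x$ whose penalty at $(x,u)$ is at most $g$.
\State Among those with $By\le\beta$, if there are any, choose $y$ of largest profit.
\State If $\Phi(x,u)-p^\top y\le g$, record $(x,y)$.
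\EndFor
\State \Return a recorded pair with the smallest value of $p^\top y$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We analyse Algorithm~\ref{alg:exact}. For correctness, we may assume that it finds an $L$.

\paragraph{Claim 1. In every recorded pair, $y$ is an optimal response to $x$.}
A feasible response of larger profit would have loss less than $g$, and hence penalty less than $g$.
It would have been listed and preferred to $y$.

\paragraph{Claim 2. The decision $x^\star$ is recorded.}
Let $u$ be a multiplier for $x^\star$, and let $v$ be as in \eqref{eq:leader}.
Since $G(u)\ge f^\circ$,
\[
P_{s(u,v)}(x^\star)\le\Phi(x^\star,u)-G(u)\le\Delta(x^\star).
\]
We have seen that $\Delta(x^\star)\le D$, and \eqref{eq:leadergap} and \eqref{eq:chain} give $\Delta(x^\star)=O(L^2/n)$.

By Lemma~\ref{lem:price}(i), at least $\delta n/2$ items have $x^\star_i=0$ and $r_i(u)>\gamma$.
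If $\norm{v}_1<\gamma/2$, each of them would contribute at least $\gamma/2$ to $P_{s(u,v)}(x^\star)$, which is at most $D$.
Hence $\norm{v}_1\ge\gamma/2$.

Round $u$ and $v$ down to multiples of $n^{-2}$.
The resulting pair lies in $\mathcal U\times\mathcal V$, and the rounding increases $P_{s(u,v)}(x^\star)$ and $\Phi(x^\star,u)$ by at most $D/n$.
For large $C_4$, the decision $x^\star$ is therefore examined.
By \eqref{eq:chain}, its optimal responses have loss at most $g$, so it is recorded.
The two claims show that the output is optimal.

\paragraph{Runtime analysis.}
There are $n^{O(1)}$ pairs $(u,v)$.
If $|s_i(u,v)|\le t$, then $|p_i-b_i^\top u-a_i^\top v|\le t$ or $|a_i^\top v|\le t$.
Since $\norm{v}_\infty\ge\gamma/(4m_x)$, inequality \eqref{eq:slab} shows that $s(u,v)$ satisfies the hypothesis of Lemma~\ref{lem:count}.
So both enumerations take time $e^{O(\sqrt{ng}+L)}=e^{O(L)}$, as do the regularity tests up to $L$.

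For a given $L\le c_0n$, Proposition~\ref{prop:reg} shows that the search in the first step stops at $L$ or earlier with probability at least $1-e^{-L}$.
For $L>c_0n$, the running time is always $e^{O(n)}=e^{O(L)}$.
\end{proof}

\section{Extensions to a leader with a general objective}
In this section, we consider the general model, in either its optimistic or its pessimistic version.
A small integrality gap is no longer enough, because two responses of almost equal profit can have very different values for the leader.
We use the distance bound of Theorem~\ref{thm:prox} instead.

\subsection{Approximation guarantee}

\begin{theorem}\label{thm:gen}
For an $L$-regular instance of the general model with admissible budgets,
\[
f^\dagger\le f^\star+O(L)\qquad\text{and}\qquad f(\lfloor x^\circ\rfloor)\le f^\star+O(L).
\]
Moreover, $\hat F(x^\star)-F(x^\star)=O(L^2/n)$.
\end{theorem}

So with probability at least $1-1/n$, the Relaxed Foresight Algorithm loses $O(\log n)$.
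The decision $\lfloor x^\circ\rfloor$ achieves the same guarantee in polynomial time.

\begin{proof}
Put $\bar x=\lfloor x^\circ\rfloor$, and let $u$ be a multiplier for $x^\circ$.
By Lemma~\ref{lem:round} with $\Delta=0$, some binary response to $\bar x$ has loss $O(L^2/n)$.
So every optimal response to $\bar x$, integer or continuous, has penalty $O(L^2/n)$.
By Lemma~\ref{lem:count}(i), it is within $\ell_1$ distance $O(L)$ of $y^u(\bar x)$.
The same is true of $y^\circ$, which differs from $y^u(\bar x)$ only on fractional items and on the $O(L)$ items with $r_i(u)=0$.
Therefore
\begin{equation}\label{eq:upper}
f(\bar x)\le f^\circ+O(L)\qquad\text{and}\qquad\Delta(\bar x)=O(L).
\end{equation}

Since $\norm{d}_\infty\le1$, Theorem~\ref{thm:prox} gives $|f(x)-\hat f(x)|=O(L+\sqrt{L\Delta(x)})$ for every $x\in X$.
By the inequality of arithmetic and geometric means, this is at most $\Delta(x)/2+O(L)$.
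Hence
\begin{equation}\label{eq:sandwich}
f^\circ+\tfrac12\Delta(x)-O(L)\;\le\;f(x)\;\le\;f^\circ+\tfrac32\Delta(x)+O(L).
\end{equation}
The lower bound at $x^\star$, together with \eqref{eq:upper}, gives $f^\star\ge f^\circ-O(L)$ and $\Delta(x^\star)=O(L)$.
The upper bound at $x^\dagger$ gives $f^\dagger\le f^\circ+O(L)$, because $\Delta(x^\dagger)\le\Delta(\bar x)$.
This proves the two guarantees.
The last claim follows from Theorem~\ref{thm:prox} and $\Delta(x^\star)=O(L)$.
\end{proof}

\subsection{A quasi-polynomial exact algorithm}\label{sec:quasi}
Enumerating all decisions within $O(\log n)$ of the optimum would take too long.
Instead, we enumerate the leader's decision only on the items of small reduced profit, and optimize over the others by dynamic programming.
For this we need a little randomness in the budgets.

\begin{theorem}\label{thm:quasi}
Consider a truncated random instance of the general model.
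Suppose that each entry of $\alpha$ and $\beta$ is drawn uniformly from a given interval of length one, independently of everything else, and is then truncated.
There is an algorithm with running time $n^{O(\log n)}$ such that, outside an event of probability $O(1/n)$, it returns an optimal solution of \eqref{eq:IIP} whenever the budgets are admissible.
\end{theorem}

Before proving the theorem, we adapt the rounding method of \citet{BV2006} to two-sided constraints.
Call a random number \emph{spread} if it falls in any given interval of length $\lambda\ge2^{-n}$ with probability $O(\lambda)$.

\begin{lemma}\label{lem:box}
Let $q$ be fixed, $k\le n$, and $2^{-\sqrt n}\le\ell,\varepsilon\le1$.
Let $V\in[-1,1]^{q\times k}$, and let $I$ be a product of $q$ bounded intervals, each of length at least $\ell$.
Suppose that the coordinates of $c\in[-2,2]^k$ and $t\in\R^q$ are independent and spread, and that each $t_j$ is confined to a fixed interval of length $O(1)$.
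Then the problem
\[
\min\left\{c^\top z\,:\,z\in\B^k,\ t-Vz\in I\right\}
\]
can be solved in time $(n/(\ell\varepsilon))^{O(1)}$, with failure probability $O(\varepsilon)$.
\end{lemma}

\begin{proof}
Put $\mu=\varepsilon/n$ and $\zeta=\ell\varepsilon\mu/n$.
Let $I^+$ and $I^-$ be obtained by moving all endpoints of $I$ outwards and inwards by $\zeta$, respectively.
Let $\val(I^\pm)$ be the corresponding optimal values, taken to be $3n$ for an infeasible problem.
We claim that
\begin{equation}\label{eq:stable}
\mathbb{E}\left[\val(I^-)-\val(I^+)\right]=O(n\zeta/\ell).
\end{equation}
Pass from $I^+$ to $I^-$ one coordinate $j$ at a time, conditioning on all random numbers except $t_j$.
The $j$th constraint confines $(Vz)_j$ to a window whose endpoints are translates of $t_j$.
Let $s$ be the least multiple of $\ell/2$ in the interior of the smaller window.
It has $O(1/\ell)$ possible values.
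For a fixed $s$, the optimum over the part of the window to the right of $s$ is a monotone function of the right endpoint, with values in $[-2n,3n]$.
Since $t_j$ is spread, moving that endpoint by $2\zeta$ changes this function by $O(n\zeta)$ in expectation.
The same holds to the left of $s$, and the optimum over the window is the smaller of the two optima.
Summing over all possible $s$ and over $j$ proves \eqref{eq:stable}.

By Markov's inequality, $\val(I^-)\le\val(I^+)+\mu$ except with probability $O(\varepsilon)$.
Next, we use the isolation argument of \citet{MVV1987} for the problem with $I^+$.
Given all random numbers except $c_i$, there is at most one value of $c_i$ at which the best solutions with $z_i=0$ and with $z_i=1$ tie.
So except with probability $O(n\mu)=O(\varepsilon)$, the best solution $z^+$, if there is one, beats every other solution by more than $\mu$.

When both events hold, either the problem is infeasible even for $I^+$, or $z^+$ is feasible for $I^-$.
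Round $V$ to multiples of $\zeta/(2n)$, and solve the rounded problem by dynamic programming over the $(n/\zeta)^{O(1)}$ possible partial sums.
The feasible sets of the rounded and the original problem both lie between those for $I^-$ and $I^+$.
So both problems are infeasible, or both have the unique optimum $z^+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quasi}]
Let $L=\lceil\ln n\rceil$ and $g=C_5L^2/n$ for a large constant $C_5$.
The instance is $L$-regular with probability at least $1-1/n$.
The size bounds below hold in that case, and the algorithm gives up if any of them is violated.

\paragraph{Patterns.}
For $u\in\mathcal U$, a \emph{pattern} is a set $S$ of items with $\sum_{i\in S}|r_i(u)|\le g$.
By Lemma~\ref{lem:count}, there are $n^{O(1)}$ patterns, each with $O(L)$ items.
They are all contained in $K_u=\{i:|r_i(u)|\le g\}$, and $|K_u|=O(L^2)$ by \eqref{eq:slab}.
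Put
\[
b(S)=\sum_{i\in S}\chi_i(u)b_i,\qquad t(x)=\beta-By^u(x).
\]
Flipping $y^u(x)$ on $S$ gives a feasible response exactly when $x$ vanishes on $S$ and $b(S)\le t(x)$.
The loss of this response is
\begin{equation}\label{eq:pattern}
u^\top(t(x)-b(S))+\sum_{i\in S}|r_i(u)|.
\end{equation}
Every binary response of loss at most $g$ arises from a pattern in this way.

\paragraph{Boxes.}
There are $e^{O(L^2)}$ nonempty signed sums of $O(L)$ distinct entries of a row of $B$, and each is spread.
So there is $\ell=e^{-O(L^2)}$, with $\ell\le1/(2n)$, such that all these sums have absolute value at least $\ell$ except with probability $1/n$.
The algorithm gives up if this fails.
For each $j$, the numbers $b(S)_j$ of distinct patterns are then at least $\ell$ apart.

Cut $[-n,n+1)$ at these numbers into left-closed intervals, and subdivide the long intervals evenly so that all lengths lie in $[\ell,1/n]$.
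Taking products over $j$ gives $n^{O(1)}$ boxes, one of which contains $t(x)$.
For each pattern $S$, the inequality $b(S)\le t$ holds either throughout a box or nowhere in it.

\paragraph{Scenarios.}
A \emph{scenario} consists of $u\in\mathcal U$, the values of $x$ on $K_u$, and a box that is to contain $t(x)$.
There are $e^{O(L^2)}$ scenarios.
A scenario determines which patterns are feasible.
We keep it if some feasible pattern has loss \eqref{eq:pattern} at most $g$ throughout the box.

Let $x\in X$ agree with a kept scenario.
Then all optimal responses to $x$ come from feasible patterns.
The changes in $p^\top y$ and $d^\top y$ caused by a pattern do not depend on $x$.
So one pattern, which can be computed from the scenario, gives the follower's response under the tie-breaking rule for all such $x$.
Consequently, on the scenario,
\begin{equation}\label{eq:affine}
f(x)=\text{constant}+\sum_{i\notin K_u}\big(h_i-d_i\one[r_i(u)>0]\big)\,x_i,
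\end{equation}
with a constant that is also computable.

The decision $x^\star$ agrees with a kept scenario.
To see this, round a multiplier for $x^\star$ down to $u\in\mathcal U$.
By Theorem~\ref{thm:gen}, an optimal response then has loss at most $g/2$ when $C_5$ is large.
Within a box, \eqref{eq:pattern} varies by at most $1/(\delta n)\le g/2$.

\paragraph{Solving the scenarios.}
It remains to minimize \eqref{eq:affine} for each kept scenario, subject to $\alpha-Ax\in[0,n]^{m_x}$ and to $t(x)$ lying in the box, and to return the best result.
The list of scenarios does not depend on $h$, $\alpha$ or $\beta$.
Condition on all the other data.
The coefficients in \eqref{eq:affine} and the entries of $(\alpha,\beta)$ are then independent and spread, since the conditional density of $h_i$ before truncation is at most $\phi^2$.
As $t(x)$ is affine in $x$, each scenario is a problem of the form in Lemma~\ref{lem:box}.
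We apply the lemma with $1/\varepsilon$ equal to $n$ times the number of scenarios.
The total running time is $e^{O(L^2)}$, and the total failure probability is $O(1/n)$.
\end{proof}

\begin{remark}
The two models differ in what the leader can gain from the follower's integrality.
In the misaligned model, the gain is the integrality gap, and so $\Delta(x^\star)=O(\log^2n/n)$.
In the general model, each item on which the integer and continuous responses differ can be worth a constant, and we obtain only $\Delta(x^\star)=O(\log n)$.
This is why Theorem~\ref{thm:quasi} tries all decisions on $K_u$.
We do not know whether the general model can be solved in polynomial time.
The exponents in Theorems~\ref{thm:main} and~\ref{thm:quasi} depend on $m_x$, $m_y$, $\phi$ and $\delta$ and are large, so we do not claim that the algorithms are practical as stated.
\end{remark}

\end{document}
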